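# THE SAFETY FACTOR IN GLOBAL OPTIMIZATION WITH UNKNOWN HÖLDER CONSTANTS: SHARP ERROR BOUNDS AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covering methods that replace an unknown Hölder constant by $\lambda$ times the largest Hölder quotient between currently adjacent trial points, as the secant method of Sahnoune, Guettal and Rahal does. For univariate functions with exponent $1/\beta$, constant at most $\kappa$ and endpoint values differing by 1, we bound the worst-case limiting error from both sides. For $\lambda,\kappa\ge2$ the bounds agree up to a constant factor in $\kappa$. The effective safety factor turns out to be $\lambda^{2-\beta}$. If $\beta<2$, a sufficiently large $\lambda$ ensures convergence. If $\beta\ge2$ and no positive floor is imposed on the estimate, a single function makes the secant method fail for every rational $\lambda>1$. On cosine $\alpha$-dense curves in dimension $n\ge2$, with $\kappa$ fixed and sufficiently large, the best choice of $\alpha$ gives a worst-case error of exact order $\lambda^{-1/(n\beta-2+1/\beta)}$ as $\lambda\to\infty$.

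**MSC.** 90C26, 65K05.

**Keywords.** Global optimization, unknown Hölder constant, reliability parameter, Piyavskii's method, lower bounds, $\alpha$-dense curves.

## 1. INTRODUCTION

Consider the problem of computing
$$\min_{x\in D}g(x),\qquad D=[0,1]^n,\tag{1}$$
from values of a function that satisfies
$$|g(x)-g(y)|\le\kappa\|x-y\|^{1/\beta},\qquad x,y\in D.\tag{2}$$
The norm is Euclidean, $\beta>1$ is known, and $\kappa$ is unknown.

Piyavskii's method [6] was extended to Hölder functions by Gourdin, Jaumard and Ellaia [2] and by Lera and Sergeyev [4]. Sahnoune, Guettal and Rahal [7] proposed a version based on secants, MSPA$_{es}$, and combined it with $\alpha$-dense curves to obtain RT-MSPA$_{es}$. Like the methods with a global estimate in [4, 8], these use $\lambda$ times the largest Hölder quotient between adjacent trial points in place of $\kappa$. The convergence theorems of [7] assume a known constant. For an unknown one, $\lambda$ is presented as a safety margin and chosen by experiment.

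For Lipschitz functions with a known constant there are detailed complexity bounds [1]. Less is known when the constant is estimated. Hansen, Jaumard and Lu [3] gave a class of Lipschitz functions for which no multiplier is large enough; see also Žilinskas [10]. When the endpoint values differ, such examples must depend on the multiplier. Indeed, for $\beta=1$ the largest adjacent slope never decreases, so each such function is solved once $\lambda$ is large. If the observed slope is replaced by a floor $\nu>0$ whenever it is smaller, then $\lambda\nu\ge\kappa$ suffices. This is the argument of [5, Theorem 2.3], and it works for every $\beta$. We know of no earlier sharp bound on the error as a function of $\lambda$ for $\beta>1$.

Our aim is to find how far the reliability of these methods can be improved by increasing $\lambda$. For $\beta>1$, dividing an interval can lower the largest quotient, so the method forgets what it has seen. A larger $\lambda$ causes more divisions and hence more forgetting. With no floor, and with the first two trial values normalized to differ by 1, we prove the following.

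- In one variable and for $\lambda,\kappa\ge2$, the worst-case limiting error is given by an explicit formula, up to a constant factor in $\kappa$ (Theorem 4). For fixed large $\kappa$ and $\lambda\to\infty$, the error is eventually zero if $\beta<2$. It is $\lambda^{-\log_2\log\lambda+O(1)}$ if $\beta=2$, and has the order of an explicit power of $\lambda$ if $\beta>2$.
- MSPA$_{es}$ can fail whenever $\kappa>\max\{1,\lambda^{2-\beta}\}$. If $\beta\ge2$, one function makes it fail for all rational $\lambda>1$, even with $\kappa$ arbitrarily close to 1 (Theorem 9).
- For $n\ge2$ and fixed large $\kappa$, the smallest $\lambda$ with which RT-MSPA$_{es}$ can guarantee a small accuracy $\varepsilon$ has order $\varepsilon^{-(n\beta-2+1/\beta)}$ (Theorem 12 and the remark after it).

All our examples end by hiding a narrow well between trial points, a classical device (cf. [3, 10]). The main work is to control how the estimate falls before that.

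Section 2 treats one variable and Section 3 the reducing transformation. Section 4 evaluates and discusses the bounds, and Section 5 concludes.

## 2. THE UNIVARIATE PROBLEM

Put $p=1/\beta$ and $q=\beta/(\beta-1)$, so that $q-1=pq=1/(\beta-1)$. For $f:[0,1]\to\mathbb R$ and $I=[u,v]$, write
$$\ell(I)=|I|^p,\qquad m(I)=\min\{f(u),f(v)\},\qquad h(I)=\frac{|f(v)-f(u)|}{\ell(I)}.$$
We call $|f(v)-f(u)|$ the increment of $f$ over $I$. The least Hölder constant of $f$ on $I$, with exponent $p$, is denoted by $[f]_I$. Let
$$\mathcal F(\kappa)=\{f:\ [f]_{[0,1]}\le\kappa,\ |f(1)-f(0)|=1\},\qquad\kappa\ge1.$$
Thus $\kappa$ bounds the factor by which the first observed quotient underestimates the true constant.

**2.1. The class of methods.** Fix $\lambda>1$ and a floor $\nu\ge0$.

**Algorithm 1.** *Covering method with an estimated constant.*

`Initialization:` Evaluate $f(0)$ and $f(1)$, and set $\mathcal P_1=\{[0,1]\}$.

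`Step k:`

1. Set $h_k=\max_{I\in\mathcal P_k}h(I)$ and $H_k=\lambda\max\{h_k,\nu\}$.
2. For each $I=[u,v]\in\mathcal P_k$, compute a characteristic $M_k(I)$ and a division point from $u,v,f(u),f(v),H_k$.
3. Let $I_k$ be the leftmost interval with the least characteristic. Evaluate $f$ at its division point, and divide it there to obtain $\mathcal P_{k+1}$.

Let $r_k=\min_{I\in\mathcal P_k}m(I)$ be the record value. The limiting error and its worst case are
$$e(f)=\lim_{k\to\infty}r_k-\min f,\qquad \mathcal E(\lambda,\kappa)=\sup_{f\in\mathcal F(\kappa)}e(f).$$
The method *fails* on $f$ if $e(f)>0$. Stopping can only increase the error, so our lower bounds hold under any stopping rule. We often use the fact that changing $f$ away from the endpoints of $\mathcal P_k$ does not change $\mathcal P_1,\dots,\mathcal P_{k+1}$.

**Definition 1.** *Let $0<\eta\le1/2$. The method is $\eta$-regular if*
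$$m(I)-H_k\ell(I)\le M_k(I)\le m(I)-\eta H_k\ell(I)$$
*and both parts $K$ of a divided interval $I$ satisfy $\ell(K)\ge\eta\ell(I)$.*

*It is of Piyavskii type if the division point is $z=u+\zeta(d)|I|$, where $d=(f(u)-f(v))/(H_k\ell(I))$, and*
$$M_k(I)=\min\{f(u)-H_k(z-u)^p,\ f(v)-H_k(v-z)^p\}.\tag{3}$$
*Here $\zeta$ is continuous at $0$, $\zeta(0)=1/2$, and*
$$\Big(\frac{1+d}2\Big)^\beta\le\zeta(d)\le1-\Big(\frac{1-d}2\Big)^\beta.\tag{4}$$

Since $|d|\le1/\lambda$, a method of Piyavskii type is regular with $\eta=(1-1/\lambda)/2$. In particular, $\eta=1/4$ works for all $\lambda\ge2$.

**Remark 2.** The two bounds in (4) are the relative positions of the points $\mu_i,\vartheta_i$ of [7], between which the secants cross. Hence MSPA$_{es}$ is of Piyavskii type. So are the exact intersection rule and the rule $\zeta(d)=(1+d)/2$ of [4].

Strongin's information algorithm [8], with its estimate recomputed as above, has the equivalent characteristic $m(I)-H_k\ell(I)(1-|d|)^2/4$. It divides within $|I|/(2\lambda)$ of the midpoint, so it is regular with $\eta=(1-1/\lambda)^2/4$.

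Following the explanation in [7, §2.4], we read the number $\nu$ there as a fallback for constant data. It is then never used when $f(0)\ne f(1)$, so MSPA$_{es}$ has $\nu=0$ in our notation. Falling back after a single tie could put $H_k$ below $h_k$, where the secant construction is not defined.

**Lemma 3.** *For an $\eta$-regular method and every $I\in\mathcal P_k$,*
$$m(I_k)+\eta H_k\ell(I)\le m(I)+H_k\ell(I_k).\tag{5}$$
*Moreover, $M_k(I_k)<r_k$, $\ell(I_k)\to0$, and*
$$f\le r_k+2H_k\ell(I_k)\quad\text{at both endpoints of }I_k.\tag{6}$$
*If a trial point $y<1$ is a global minimizer, the length of the interval with left endpoint $y$ tends to zero.*

*Proof.* Inequality (5) follows from $M_k(I_k)\le M_k(I)$. Taking $I$ with $m(I)=r_k$ gives
$$M_k(I_k)<r_k,\qquad m(I_k)\le r_k+H_k\ell(I_k),\qquad\eta\ell(I)\le\ell(I_k).$$
The second inequality implies (6). Each division reduces lengths by a factor at most $1-\eta^\beta$, so only finitely many selected intervals exceed any given length. Thus $\ell(I_k)\to0$, and the third inequality gives the last assertion. □

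**2.2. The worst-case error.** For $R>0$ define
$$\Phi(\lambda,R)=R\,\min\Big\{\lambda^{-p},\ \inf_{j\ge0}\lambda^{-j}\big(R\lambda^{\beta-2}\big)^{q^j-1}\Big\},\tag{7}$$
where $j$ is an integer. This function is nondecreasing in $R$, and it vanishes exactly when $R\le\lambda^{2-\beta}$.

**Theorem 4.** *There is $C=C(\beta,\eta)\ge2$ such that the following hold for every $\eta$-regular method and every $\lambda>1$.*

1. *$\mathcal E(\lambda,\kappa)\le\Phi(\lambda,C\kappa)$. Also, $\mathcal E(\lambda,\kappa)=0$ if $\lambda\nu\ge C\kappa$.*
2. *If $\kappa\ge2$ and $\lambda\nu\le\min\{\kappa/C,\lambda^p\}$, then $\mathcal E(\lambda,\kappa)\ge\Phi(\lambda,\kappa/C)$.*

**Corollary 5.** *Let $\nu=0$, fix $\eta$ and $\kappa\ge2$, and let $\lambda\to\infty$.*

1. *If $\beta<2$, then $\mathcal E(\lambda,\kappa)=0$ eventually.*
2. *If $\beta=2$ and $\kappa>C$, then $\mathcal E(\lambda,\kappa)=\lambda^{-\log_2\log\lambda+O(1)}$.*
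3. *If $\beta>2$, then $\mathcal E(\lambda,\kappa)\asymp\lambda^{-E(\beta)}$, where*
$$E(\beta)=\max_{j\ge1}\{j-(\beta-2)(q^j-1)\}.$$

*Proof.* The first statement is immediate. For $\beta=2$ and fixed $R>1$, the maximum of $j\log\lambda-2^j\log R$ is $(\log_2\log\lambda+O(1))\log\lambda$. For $\beta>2$ and fixed $R$, the ratio of consecutive terms in the infimum is $\lambda^{-1}(R\lambda^{\beta-2})^{q^j(q-1)}$, so the minimizing index stays bounded as $\lambda\to\infty$. The term $\lambda^{-p}$ plays no role, since $E(\beta)\ge1/(\beta-1)>p$. □

Both parts of Theorem 4 rest on the recursion
$$Y_0=\lambda/R,\quad Y_{j+1}=Y_j^q/\lambda,\qquad b_0=1,\quad b_{j+1}=Y_j^{1-q}b_j.\tag{8}$$
With $\rho=R\lambda^{\beta-2}$, induction gives
$$Y_j=\lambda^{\beta-1}\rho^{-q^j},\qquad b_j=\lambda^{-j}\rho^{q^j-1},\qquad Rb_j=\lambda^{1-j}/Y_j.\tag{9}$$
So the infimum in (7) is $\inf_jb_j$. Once $Y_j\le1$, all later $Y_j$ are below 1 and $b_j$ no longer decreases. We also note that $Y_1=(\lambda^p/R)^q$.

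**2.3. Proof of the upper bound.** Let $f\in\mathcal F(\kappa)$ with $e=e(f)>0$, and put $\bar H=2\kappa/\eta$. Suppose that $H_k\ge\bar H$ and $x\in I\in\mathcal P_k$. Since $m(I)\le f(x)+\kappa\ell(I)$, inequality (5) yields
$$\frac\eta2\,\ell(I)\le\ell(I_k)+\frac{f(x)-r_k}{H_k}.\tag{10}$$
If $x$ is a global minimizer, then $e\le\kappa\ell(I)$. Hence
$$e\le\bar H\,\ell(I_k)\qquad\text{whenever }H_k\ge\bar H.\tag{11}$$
As $\ell(I_k)\to0$, we have $H_k<\bar H$ for all large $k$. In particular, $\lambda\nu<\bar H$.

A failing run must therefore forget every large quotient. The next lemma shows that this requires another large quotient at a smaller scale. Put $B=4(8/\eta^2)^{\beta-1}$ and $R=B\bar H$.

**Lemma 6.** *If $H_k\ge RY$ with $Y\ge1$, there is $k'>k$ such that*
$$\ell(I_{k'})\le Y^{1-q}\ell(I_k),\qquad H_{k'}\ge\max\{\bar H,\ RY^q/\lambda\}.$$

*Proof.* Let $i\ge k$ be the last step with $H_i\ge H_k$, and let $N$ be the first step after $i$ with $H_N<\bar H$. Choose $I\in\mathcal P_i$ with $\lambda h(I)=H_i$. Its increment is $\Delta=H_i\ell(I)/\lambda$.

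Each $K\in\mathcal P_N$ inside $I$ has increment at most $\bar H\ell(K)/\lambda\le\Delta/4$. The function $\max\{f,m(I)+\Delta/2\}$ has increment $\Delta/2$ over $I$, and increment zero over each such $K$ with $m(K)<m(I)+\Delta/4$. Therefore some $K\subset I$ in $\mathcal P_N$ satisfies
$$m(K)\ge m(I)+\frac\Delta4,\qquad\frac{\bar H\ell(K)}\lambda\ge\frac{\Delta|K|}{2|I|}.$$
The second inequality gives $(\ell(K)/\ell(I))^{\beta-1}\le2\bar H/H_i\le2/(BY)$. Thus $K$ was created by dividing an interval $I_{k'}$ with
$$\ell(I_{k'})\le\frac{\ell(K)}\eta\le\frac\eta8\,Y^{1-q}\ell(I).\tag{12}$$
This is a proper subinterval of $I$, so $i<k'<N$. Consequently $\bar H\le H_{k'}<H_k$.

The intervals $K$ and $I_{k'}$ share an endpoint. By (6) and (12),
$$m(I)-r_{k'}+\frac\Delta4\le\frac\eta4\,Y^{1-q}H_{k'}\ell(I).\tag{13}$$
Since $m(I)\ge r_{k'}$, we obtain $H_{k'}\ge Y^{q-1}H_i/\lambda\ge RY^q/\lambda$.

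Inequality (13) also gives $m(I)-r_k\le\frac\eta4H_k\ell(I)$. Apply (10) to the interval of $\mathcal P_k$ containing $I$, with $x$ an endpoint of $I$ where $f(x)=m(I)$. We get $\frac\eta2\ell(I)\le\ell(I_k)+\frac\eta4\ell(I)$. So $\ell(I)\le4\ell(I_k)/\eta$, and (12) finishes the proof. □

*Proof of Theorem 4, part 1.* Use (8) with $R=B\bar H$. If $Y_0<1$, then $\inf b_j=1$ and $e\le\kappa\le R\inf b_j$.

Otherwise start from $H_1\ge RY_0$ and $\ell(I_1)=b_0$. Whenever $Y_0,\dots,Y_{j-1}\ge1$, repeated use of Lemma 6 gives a step $k$ with
$$\ell(I_k)\le b_j,\qquad H_k\ge\max\{\bar H,RY_j\}.$$
These indices $j$ suffice for computing the infimum, so (11) again gives $e\le R\inf b_j$.

It remains to obtain the term $\lambda^{-p}$. Put $s=e/\kappa\le1$, and let $k$ be the first step with $\ell(I_k)\le\eta s/2$. Every $K\in\mathcal P_k$ has $\ell(K)\ge s':=\eta^2s/2$. An interval $I\in\mathcal P_k$ containing a global minimizer has $\ell(I)\ge s$. By (5),
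$$s'H_k\le m(I)-m(I_k)\le\frac{H_k}\lambda\sum_{K\in\mathcal P_k}|K|\,\ell(K)^{1-\beta}\le\frac{H_k}\lambda\,(s')^{1-\beta}.$$
Hence $s'\le\lambda^{-p}$, that is, $e\le2\eta^{-2}\kappa\lambda^{-p}$. Part 1 follows for every $C\ge\max\{2B/\eta,2/\eta^2\}$. □

**2.4. Proof of the lower bound.** We build a function whose run follows the recursion (8). Let
$$\lambda^{2-\beta}<R\le\lambda^p.\tag{14}$$
Then $Y_0>1$, $Y_1\ge1$ and $Y_j\downarrow0$. Let $J\ge1$ be the first index with $Y_J\le1$. Since $b_J\le b_1=(R/\lambda)^{q-1}\le\lambda^{-p}$, we have $\Phi(\lambda,R)=Rb_J\le1$.

Put $w_j=b_j^\beta$, so that $1=w_0>\dots>w_J$. Let $\phi:[0,1]\to[0,1]$ be the increasing piecewise linear function with nodes
$$(0,0)\quad\text{and}\quad(w_j,\lambda^{-j}),\qquad0\le j<J.$$
The numbers $s_j=\lambda^{-j}/w_j$ satisfy, by (8) and (9),
$$s_{j+1}/s_j=Y_{j+1},\qquad\lambda s_jw_{j+1}^{1-p}=R.$$
Thus $s_0<\dots<s_{J-1}$, and $\phi(x)/x$ is nonincreasing. It follows that $\phi(x)\ge x$, that $\phi$ is subadditive, and that the piece ending at $w_j$ has slope at most $s_j$.

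Since $\lambda^{-j}\le b_j$, concavity of $x^p$ gives $\phi(x)\le x^p$. With subadditivity, this shows that $[\phi]_{[0,1]}=1$. Also,
$$\phi(w_J)=s_{J-1}w_J=\lambda^{-J}/Y_J\ge\lambda^{-J}.$$

Given $x\in[0,1]$, take the largest $j<J$ with $x\le w_j$ and put $w=w_{j+1}$. The preceding facts show that
$$w_J\le w<1,\qquad\phi(x)\le\lambda\phi(w),\qquad\operatorname{Lip}(\phi|_{[x,1]})\le Rw^{p-1}/\lambda.\tag{15}$$

The next lemma allows a change of variable, which will be needed in Section 3.

**Lemma 7.** *Consider an $\eta$-regular method, and assume (14) and $\lambda\nu\le R$. Let $t_0$ be either $0$ or the division point of $[0,1]$ for the data $f(0)=0$, $f(1)=1$. Let $A\ge1$, and let $\chi:[0,1]\to[0,1]$ be nondecreasing and $A$-Lipschitz, with*
$$\chi(t_0)=0,\qquad\chi(1)=1,\qquad\chi(t)\ge(t-t_0)/A.$$
*There is $c=c(\beta,\eta,A)\in(0,1)$ such that the run on $f=\phi\circ\chi$ has the following properties.*

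1. *$H_k\le R/c$ for all large $k$.*
2. *Every interval $K=[u,v]$ of any $\mathcal P_k$ with $f(v)\ge Rb_J$ has $\ell(K)\ge cb_J$.*

*Proof.* We have $r_k=0$ throughout. From step 1 or step 2 on, $\mathcal P_k$ contains an interval $T_k=[t_0,t_k]$, initially $[t_0,1]$. By (5), $\eta\ell(T_k)\le\ell(I_k)$, so $t_k\to t_0$.

For $0<w<1$, let $k(w)$ be the last step with $\chi(t_k)\ge w$. At that step $I_k=T_k$ and
$$\eta\ell(T_k)\le\ell(T_{k+1})\le(Aw)^p,\qquad H_k\ell(T_k)\ge\lambda\phi(w).$$
By (5), every $I=[u,v]\in\mathcal P_{k(w)}$ with $f(u)\le\lambda\phi(w)$ has $\eta\ell(I)\le2\ell(T_{k(w)})$. Hence
$$f(u)\le\lambda\phi(w)\quad\Longrightarrow\quad\ell(I)\le C_1w^p,\qquad C_1=2A^p/\eta^2.\tag{16}$$
As $f$ is nondecreasing, (16) also holds at all later steps.

Let $k\ge k^*:=k(w_J)$ and $I=[u,v]\in\mathcal P_k$. Choose $w$ by (15) for $x=\chi(u)$. Then $k\ge k(w)$, and
$$\lambda h(I)\le ARw^{p-1}|I|^{1-p}\le C_2R,\qquad C_2=AC_1^{\beta-1}.$$
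So $H_k\le C_2R$ for $k\ge k^*$, which proves the first assertion.

Now let $K=[u,v]$ with $f(v)\ge Rb_J$ be created at step $k$. There are three cases.

- If $k=1$, then $\ell(I_k)=1\ge b_J$.
- If $1<k\le k^*$, then $\ell(I_k)\ge\eta\ell(T_k)\ge\eta A^{-p}b_J$.
- If $k>k^*$, then (6) at the right endpoint of $I_k$ gives $Rb_J\le2C_2R\,\ell(I_k)$.

Since $\ell(K)\ge\eta\ell(I_k)$, the second assertion follows. □

*Proof of Theorem 4, part 2.* Let $c$ be given by Lemma 7 for $A=1$, and take $C\ge16/c$. We may assume $\kappa/C>\lambda^{2-\beta}$. Since $2-\beta<p$, the number $R=\min\{\kappa/C,\lambda^p\}$ satisfies (14). If $R=\lambda^p$, then $J=1$ and $b_J=\lambda^{-p}$. So in either case
$$\Phi(\lambda,\kappa/C)\le\kappa b_J/C.$$

Run the method on $\phi$, and let $\phi(y)=Rb_J$. The intervals $[u,v]$ of the partitions with $u<y\le v$ are nested. By Lemma 7 with $t_0=0$ and $\chi(t)=t$, each has $\ell([u,v])\ge cb_J$. So one of them, $K=[u,v]$, is never divided. By the same lemma,
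$$\phi(v)\le Rb_J+R\ell(K)/c\le2R\ell(K)/c\le\kappa\ell(K)/8.$$
Let $x^*$ be the midpoint of $K$, and put
$$f(x)=\min\{\phi(x),\ \kappa|x-x^*|^p-\kappa\ell(K)/8\}.$$
Outside the interior of $K$ we have $(\kappa-1)|x-x^*|^p\ge\kappa\ell(K)/4$ and $\phi(x)\le\phi(v)+|x-x^*|^p$. Hence $f=\phi$ there.

Thus $f\in\mathcal F(\kappa)$ has the same run as $\phi$, and $e(f)=\kappa\ell(K)/8\ge\kappa b_J/C$. □

**2.5. Explicit thresholds and one function for all rational parameters.** In this subsection $\nu=0$. We first bound how much can be forgotten.

**Proposition 8.** *For an $\eta$-regular method,*
$$h_k\ge\beta^{-1}(1+2\lambda/\eta)^{1-\beta}\max_{j\le k}h_j.$$

*Proof.* Let the maximum be $S=h(I)$, with $I\in\mathcal P_j$. We may assume $I\notin\mathcal P_k$. Put $G=(f-m(I))_+$ and $a=1+2\lambda/\eta$.

Each $K\in\mathcal P_k$ inside $I$ was created at a step $i$ with $j\le i<k$. By (6), $G\le2\lambda S\ell(K)/\eta$ at one endpoint of $K$, so $G\le aS\ell(K)$ at both. The increment of $G^\beta$ over $K$ is therefore at most $\beta(aS)^{\beta-1}h_k|K|$. Its increment over $I$ is $S^\beta|I|$. Summing over $K$ gives the claim. □

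**Theorem 9.** *Consider a method of Piyavskii type with $\nu=0$, for example MSPA$_{es}$.*

1. *If $\beta<2$ and $\lambda^{2-\beta}\ge18\kappa$, then $\mathcal E(\lambda,\kappa)=0$.*
2. *For all $\beta>1$ and $\lambda>1$, if $\kappa>\max\{1,\lambda^{2-\beta}\}$, then $\mathcal E(\lambda,\kappa)>0$.*
3. *Let $\beta\ge2$ and $\kappa>1$. For any sequence $\lambda_1,\lambda_2,\ldots>1$, there is one $f\in\mathcal F(\kappa)$ on which the method fails for every $\lambda_j$.*

We need two lemmas. Put
$$\psi(\tau)=\frac{(1+\tau)^p-(1-\tau)^p}{(2\tau)^p},\qquad0<\tau<1.$$
The numerator is strictly convex on $[0,1]$, with values $0$ and $2^p$ at the endpoints. Hence $\psi$ is increasing and $\psi(\tau)<\tau^{1-p}$.

**Lemma 10.** *Let $s>0$ and $0<\tau<1$. If $F\ge0$ is $s^\beta$-Lipschitz on $I=[u,v]$ and $s^\beta|I|\le\tau(F(u)+F(v))$, then $[F^p]_I\le s\psi(\tau)$.*

*Proof.* For $u\le x<y\le v$,
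$$S:=F(x)+F(y)\ge s^\beta|I|/\tau-s^\beta\big(|I|-(y-x)\big)\ge s^\beta(y-x)/\tau.$$
Put $\sigma=s^\beta(y-x)/S\le\tau$. Both $F(x)$ and $F(y)$ lie between $S(1-\sigma)/2$ and $S(1+\sigma)/2$. Therefore $|F(x)^p-F(y)^p|\le s(y-x)^p\psi(\sigma)$. □

Call $f$ an *$L$-cusp at $x^*\in(0,1)$* if $x^*$ is its only global minimizer and $(f-f(x^*))^\beta$ is $L^\beta$-Lipschitz. Such a function has $[f]_{[0,1]}\le L$.

**Lemma 11.** *Fix a method of Piyavskii type with $\nu=0$ and $\lambda>1$. Let $f$ be an $L$-cusp at a point of an open interval $W\subset(0,1)$, with $f(0)\ne f(1)$. Let $L'>L\max\{1,\lambda^{2-\beta}\}$. Then the method fails on some $L'$-cusp at a point of $W$ that equals $f$ outside $W$.*

*Proof.* Adding a constant to $f$, or multiplying it by a positive constant, does not change the run. So assume $L=1$. We may also assume $e(f)=0$. Since $\lambda\psi(\lambda^{-\beta})<\lambda^{2-\beta}$, we can choose $\gamma\in(0,1)$ with
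$$\tau:=(\gamma^3\lambda)^{-\beta}<1,\qquad R:=\lambda\psi(\tau)<\lambda^{2-\beta}.$$

We use the following truncation property. If $G\ge0$, $G^\beta$ is $\Lambda$-Lipschitz and $a>0$, then $(G-a)_+$ is Lipschitz and $(G-a)_+^\beta$ is $\Lambda$-Lipschitz. Indeed, $t\mapsto(t^p-a)_+$ is Lipschitz on $[0,\infty)$, and its $\beta$-th power has derivative in $[0,1]$.

1) *Flattening the minimum.* Choose a level above $\min f$ that is not a trial value and whose sublevel set lies in $W$. Subtract a constant so that this level is $0$.

Call a function $\varphi\ge0$ *admissible* if it is Lipschitz, $\varphi^\beta$ is 1-Lipschitz, $\varphi=f$ outside $W$, and $\varphi$ vanishes on a right neighbourhood of one of its own trial points $y\in W$. The function $f_+$ is admissible: take for $y$ the first trial point with $f(y)<0$.

By Lemma 3, every sufficiently late partition for an admissible $\varphi$ contains an interval $T=[y,y']\subset W$ on which $\varphi=0$.

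2) *Lowering the estimate.* Say that an admissible $\varphi$ has property $Q(s)$ if, at some step and hence at all later steps, every interval $I$ of the partition satisfies
$$[\varphi]_I\le R/\lambda\qquad\text{or}\qquad\operatorname{Lip}(\varphi^\beta|_I)\le s^\beta.$$
The function $f_+$ has $Q(1)$. From a function with $Q(s)$, $s\le1$, we construct one with $Q(\gamma s)$.

Take a step $k$ at which these alternatives hold and an interval $T$ as above is present. Put $\varphi_1(x)=\gamma^2s\operatorname{dist}(x,\partial T)^p$ on $T$, and $\varphi_1=\varphi$ elsewhere. Since $\varphi$ is Lipschitz, there is $\delta_0>0$ such that $[\varphi]_I\le R/\lambda$ whenever $|I|\le\delta_0$.

By Lemma 3, the run on $\varphi_1$ has a step $i\ge k$ with
$$I_i=[y,y+\delta],\qquad2\delta\le|T|,\qquad(2\delta)^p\le(1-\gamma)\delta_0^p.$$
At this step $H_i\ge\lambda\gamma^2s$, and every characteristic is at least $-H_i\delta^p$.

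Suppose that $I=[u,v]\in\mathcal P_i$ is not contained in $T$ and has $[\varphi]_I>R/\lambda$. Then $|I|>\delta_0$, and $F=\varphi^\beta$ is $s^\beta$-Lipschitz on $I$. By (3),
$$|I|\le\big(\varphi(u)/H_i+\delta^p\big)^\beta+\big(\varphi(v)/H_i+\delta^p\big)^\beta.$$
Minkowski's inequality gives
$$\ell(I)\le\frac{(F(u)+F(v))^p}{\lambda\gamma^2s}+(1-\gamma)\ell(I),$$
that is, $s^\beta|I|\le\tau(F(u)+F(v))$. Lemma 10 now gives $[\varphi]_I\le R/\lambda$, a contradiction. So all intervals of $\mathcal P_i$ outside $T$ satisfy the first alternative.

On $T$, replace $\varphi_1$ by $\min\{\varphi_1,(\varphi_1-a)_+/\gamma\}$, with $a>0$ so small that no value at an endpoint of $\mathcal P_i$ changes. The new function is Lipschitz and vanishes on a right neighbourhood of $y$. Its $\beta$-th power is $(\gamma s)^\beta$-Lipschitz on $T$. So it is admissible and has $Q(\gamma s)$.

After finitely many repetitions, $s\le R/\lambda$. We then have an admissible $\varphi$ and a step $k$ such that $[\varphi]_I\le R/\lambda$ for all $I\in\mathcal P_k$, and $\varphi=0$ on some $T\in\mathcal P_k$ contained in $W$.

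3) *Creating an interval without trials.* Fix $R'$ with $R<R'<\lambda^{2-\beta}$. For a large integer $N$, put $\theta=R'(2^{-N-3}|T|)^p$ and
$$\varphi_2(x)=\theta\min\{1,\ 8\operatorname{dist}(x,\partial T)/|T|\}\quad\text{on }T,$$
with $\varphi_2=\varphi$ elsewhere. For large $N$, $\varphi_2^\beta$ is 1-Lipschitz and $[\varphi_2]_T\le R/\lambda$. Hence $H_i\le R$ for all $i\ge k$ in the run on $\varphi_2$. By Proposition 8, $H_i$ also has a positive lower bound independent of $i$ and $N$.

By Lemma 3, $T$ is eventually divided, and this happens at its midpoint. Its left half is divided later. In that second division $d\to0$ as $N\to\infty$, so $\zeta(d)\to1/2$. This creates an interval $T'$ of length $(1+o(1))|T|/4$ on which $\varphi_2=\theta$. Put $r=2^{-N-1}|T'|$, and fix $N$ so large that
$$Rr^p<\theta<\lambda^{2-\beta}r^p.$$

All divisions inside $T'$ are bisections. A resulting interval of length $2r$ has characteristic $\theta-H_ir^p>0$, whereas $M_i(I_i)<0$. It is therefore never selected. So $T'$ contains an interval $K=(\tilde x-r,\tilde x+r)$ without trial points.

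4) *Hiding the minimum.* For $0<\epsilon<\lambda^{2-\beta}r^p-\theta$, put
$$\tilde f(x)=\min\{\theta,\ \lambda^{2-\beta}|x-\tilde x|^p-\epsilon\}\quad\text{on }K,$$
and $\tilde f=\varphi_2$ elsewhere. This function is continuous and has the same run as $\varphi_2$, so $e(\tilde f)=\epsilon$.

The function $(\tilde f+\epsilon)^\beta$ is $(\lambda^{2-\beta})^\beta$-Lipschitz on $K$. Elsewhere its derivative is $\beta(\varphi_2+\epsilon)^{\beta-1}\varphi_2'$ almost everywhere. Since $\varphi_2'$ is bounded, this is uniformly at most $1+o(1)$ in absolute value as $\epsilon\to0$. So $\tilde f$ is an $L'$-cusp at $\tilde x$ for small $\epsilon$. □

*Proof of Theorem 9.* 1) Here $\lambda\ge2$, so Proposition 8 with $\eta=1/4$ gives $H_k\ge\lambda^{2-\beta}/(\beta9^{\beta-1})\ge\kappa$. Then (3) is a lower bound for $f$ on $I$. Consequently
$$r_k-\lambda\kappa\,\ell(I_k)\le M_k(I_k)\le\min f,$$
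and $r_k\to\min f$.

2) For small $x_0>0$, let $f_0(x)=L_0|x-x_0|^p$ with $L_0=((1-x_0)^p-x_0^p)^{-1}$. This is an $L_0$-cusp with $f_0(1)-f_0(0)=1$, and $L_0\to1$ as $x_0\to0$. Apply Lemma 11 with $L'=\kappa$.

3) Take $f_0$ as above, numbers $L_0<L_1<\dots<\kappa$, and an open interval $W_0\ni x_0$ with closure in $(0,1)$. We proceed by induction on $j\ge1$.

Since $\lambda_j^{2-\beta}\le1$, Lemma 11 gives an $L_j$-cusp $f_j$ at a point $x_j\in W_{j-1}$. It equals $f_{j-1}$ outside $W_{j-1}$ and has error $e_j>0$ for the parameter $\lambda_j$. Choose an open interval $W_j$ with
$$x_j\in W_j\subset W_{j-1},\qquad|W_j|\le2^{-j},\qquad f_j\le f_j(x_j)+e_j/2\ \text{ on }\overline{W_j}.$$
The run on $f_j$ with $\lambda_j$ has no trial point in $W_j$.

For $i>j$ we have $|f_i-f_j|\le2\kappa|W_j|^p$. So the functions converge uniformly to some $f\in\mathcal F(\kappa)$, and $f=f_j$ outside $W_j$. With parameter $\lambda_j$, the runs on $f$ and $f_j$ coincide. The value of $f$ at an endpoint of $W_j$ shows that the error is at least $e_j/2$. □

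## 3. THE MULTIVARIATE PROBLEM

Let now $n\ge2$ and $\nu=0$.

**3.1. The reducing transformation.** After rescaling the parameter to $[0,1]$, the curve of [7] is $C_\alpha=(c_1,\dots,c_n)$, where
$$c_i(t)=\frac{1-\cos(\pi\alpha_it)}2,\qquad\alpha_i=(\pi/\alpha)^{i-1},\qquad0<\alpha\le1.$$
Every point of $D$ is within $\sqrt{n-1}\,\alpha$ of this curve ([9]; [7, Corollary 6]). Its Lipschitz constant is $O(\alpha^{1-n})$.

More generally, let $\mathcal C$ be the set of all curves $\Gamma:[0,1]\to D$ whose first coordinate is $c_1(t)=(1-\cos\pi t)/2$. The reduced method runs Algorithm 1 on $g\circ\Gamma$. Let $\mathcal E_n(\lambda,\kappa,\Gamma)$ be the supremum of $\lim r_k-\min_Dg$ over all $g$ that satisfy (2) and $|g(\Gamma(1))-g(\Gamma(0))|=1$.

**3.2. The best attainable accuracy.**

**Theorem 12.** *Fix $\beta>1$, $n\ge2$ and $\eta$, and put $\omega=n\beta-2+1/\beta$. There is $\kappa_0(\beta,\eta)$ such that, for every fixed $\kappa\ge\kappa_0$, an $\eta$-regular method with $\nu=0$ satisfies*
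$$\inf_{\Gamma\in\mathcal C}\mathcal E_n(\lambda,\kappa,\Gamma)\asymp\lambda^{-1/\omega}\qquad(\lambda\to\infty).$$
*This order is attained by $C_\alpha$ with $\alpha=\lambda^{-\beta/\omega}$.*

*Proof.* Note that $\omega=\beta(n-1+q^{-2})>1$.

1) *Upper bound.* The function $g\circ C_\alpha$ has Hölder constant $O(\alpha^{-(n-1)p})$. The term $j=2$ of (7) gives $\Phi(\lambda,R)\le(R\lambda^{-p})^{q^2}$. By Theorem 4 and the density of the curve,
$$\mathcal E_n(\lambda,\kappa,C_\alpha)=O\big(\alpha^p+(\alpha^{n-1}\lambda)^{-pq^2}\big).$$
For $\alpha=\lambda^{-\beta/\omega}$, both terms equal $\lambda^{-1/\omega}$.

2) *Lower bound.* Let $\Gamma\in\mathcal C$. For a small constant $a\in(0,1)$, put
$$\theta=a\lambda^{-1/\omega},\qquad R=\lambda^p\theta^{1/q^2},\qquad r=\theta^\beta.$$
In (8) we have $Y_1=\theta^{-1/q}>1$, and $Y_2=1/(\lambda\theta)<1$ for large $\lambda$. By (9), $Y_2<Y_1$ forces $\rho>1$. Thus (14) holds, $J=2$ and $Rb_J=\theta$. Let $\phi$ be the corresponding function of Section 2.4.

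Let $t_0\in[\eta^\beta,1-\eta^\beta]$ be the first division point for the endpoint values $0,1$, and put $y_0=c_1(t_0)$. Define
$$g_0(x)=\phi\Big(\frac{(x_1-y_0)_+}{1-y_0}\Big).$$
Its Hölder constant is at most some $\kappa_1(\beta,\eta)$. We have $g_0\circ\Gamma=\phi\circ\chi$ with $\chi=(c_1-y_0)_+/(1-y_0)$. For $t\ge t_0$,
$$c_1(t)-c_1(t_0)=\sin\frac{\pi(t+t_0)}2\,\sin\frac{\pi(t-t_0)}2\ge(t-t_0)\sin\frac{\pi\eta^\beta}2.$$
So Lemma 7 applies with $A=A(\beta,\eta)$.

Let $y_1$ be the value of $x_1$ at which $g_0=\theta$. Since $\phi(x)\ge x$, we have $y_0<y_1\le y_0+\theta$. For large $\lambda$, the slab
$$S=\{x\in D:\ y_1\le x_1\le y_1+2r\}$$
stays a fixed distance from the faces $x_1=0$ and $x_1=1$. It therefore corresponds to a parameter interval of length $O(r)$.

By Lemma 7, the trial parameters in this interval are at least $(cb_J)^\beta=c^\beta r/R^\beta$ apart. So the whole run on $g_0$ places at most $1+C_3R^\beta$ trial points in $S$, where $C_3=C_3(\beta,\eta)$.

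The slab contains at least $(4r)^{1-n}$ disjoint open balls of radius $r$, and
$$R^\beta r^{n-1}=\lambda\theta^\omega=a^\omega.$$
Choose $a$ with $C_3a^\omega<4^{1-n}/2$. For large $\lambda$, one of these balls contains no trial point. Let $x^*$ be its centre, so that $g_0(x^*)\le(1+\kappa_1)\theta$. Put
$$g(x)=\min\{g_0(x),\ \kappa\|x-x^*\|^p-\theta\}.$$
If $\kappa\ge\kappa_0:=2\kappa_1+2$, then outside the ball
$$(\kappa-\kappa_1)\|x-x^*\|^p\ge(\kappa_1+2)\theta\ge g_0(x^*)+\theta,$$
so $g=g_0$ there. The function $g$ satisfies (2) and has the same run as $g_0$. Its error is $\theta=a\lambda^{-1/\omega}$. □

The same construction shows that a bounded $\lambda$ cannot give arbitrarily small errors. Take $\phi(x)=x$ and any small $\theta$, with $r=\theta^\beta$. Then $H_k\le A\lambda$, so by (6) the slab contains a bounded number of trial points, and one of its balls is again empty. Thus, for RT-MSPA$_{es}$ with $\lambda\ge2$, a small accuracy $\varepsilon$ requires $\lambda$ of order at least $\varepsilon^{-\omega}$, and this order suffices. Here and in the introduction, "the smallest $\lambda$" refers to the range $\lambda\ge2$, where $\eta$ can be fixed.

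**Corollary 13.** *Let $\beta\ge2$. There is a function on $D$, Hölder with exponent $1/\beta$, on which RT-MSPA$_{es}$ fails for every rational $\lambda>1$ and every $\alpha$. For each such $\lambda$ the limiting error does not depend on $\alpha$.*

*Proof.* Take the function $f$ constructed in part 3 of Theorem 9 for an enumeration of the rationals above 1, and put $g(x)=f(c_1^{-1}(x_1))$. The function $f$ is Lipschitz near $0$ and $1$. The function $c_1^{-1}$ is Hölder with exponent $1/2\ge p$, and is locally Lipschitz on $(0,1)$. So $g$ is Hölder with exponent $p$. Finally, $g\circ C_\alpha=f$ for every $\alpha$, and $\min_Dg=\min f$. □

## 4. NUMERICAL VALUES OF THE BOUNDS

Table 1 evaluates our results for the exponents and dimensions that occur in the experiments of [7].

| $\beta$ | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| $3/2$ | $0$ if $\lambda\ge324\kappa^2$; positive if $\lambda<\kappa^2$ | $\lambda^{-3/5}$ | $\lambda^{-6/19}$ |
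| $2$ | $\lambda^{-\log_2\log\lambda+O(1)}$ | $\lambda^{-2/5}$ | $\lambda^{-2/9}$ |
| $3$ | $\lambda^{-3/4}$ | $\lambda^{-3/13}$ | $\lambda^{-3/22}$ |

Table 1. Order of the worst-case limiting error of MSPA$_{es}$, and of RT-MSPA$_{es}$ with the best $\alpha$, for fixed large $\kappa$.

**4.1. Discussion and remarks.** These are worst-case results. They do not conflict with the good performance reported in [7] on particular test functions.

- **The division rule.** Theorems 4 and 12 hold for all regular methods. Replacing the secants by the exact intersection point does not change any exponent.
- **A positive floor.** Let $\beta\ge2$, $\kappa>C$ and $\lambda\ge(\kappa/C)^\beta$. By Theorem 4, the method can fail when $\lambda\nu\le\kappa/C$, and cannot fail when $\lambda\nu\ge C\kappa$. In this range, the classical sufficient condition that uses the floor alone is also necessary up to a constant factor.
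- **Keeping the largest quotient.** Suppose a method of Piyavskii type uses $H_k=\lambda\max_{j\le k}h_j$ instead. Then $H_k\ge\lambda$ on $\mathcal F(\kappa)$, and the argument for part 1 of Theorem 9 gives convergence for every $\beta$ once $\lambda\ge\kappa$. In one variable this change removes the transition at $\beta=2$.

## 5. CONCLUSION

When the Hölder constant is recomputed from adjacent trial points without a floor, the multiplier $\lambda$ guarantees a margin only of order $\lambda^{2-\beta}$. We determined the resulting worst-case error in one variable and, for fixed large $\kappa$, along the best cosine $\alpha$-dense curves. For $\beta\ge2$, a single function makes the secant method fail for any prescribed countable set of multipliers. We do not know whether one function with distinct endpoint values can do so for every real $\lambda>1$.
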